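# Forwardstepping Consensus of Point Masses Can Drift Along Any Finite-Energy Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forwardstepping adaptive controllers of Wang, Ren, and Cheah drive the velocities and position differences of networked Lagrangian systems to zero under bounded delays and switching topologies. We determine how much more can be guaranteed about the positions when the systems share their reference dynamics. Under the usual bounds on the regressor, the network always approaches a path with square-integrable velocity, and hence moves a distance $o(\sqrt t)$. This is the only restriction, already for undisturbed point masses in $\mathbb R^d$. For every controller order and all scalar gains, a suitable overestimate of one mass allows every such path to be realized from small nondegenerate initial data. The path can be selected by a smooth bounded delay on any fixed leaderless rooted graph, or by switching without delay among at least $d+2$ systems. The overestimate may be arbitrarily small if the mass is large relative to the gains. In an explicit example with two masses on a line, an arbitrarily small delay suffices. For point masses, unbounded drift persists under every memoryless $C^1$ adaptation law that is even and inactive at rest, whereas a sign-type law removes it.

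## I. Introduction

Consensus of uncertain Lagrangian systems has been established under progressively weaker assumptions on the network, including constant delays [5], [6], time-varying delays [7], and switching topologies [2]–[4]. Wang, Ren, and Cheah [1] handle time-varying delay and switching together. They generate the reference velocity by a dynamic system of arbitrary order, a design they call forwardstepping, and conclude that
$$q_i-q_j\to0,\qquad \dot q_i\to0. \tag{1}$$
With a fixed topology and constant delays, a related controller brings the positions to a computable point [6]. The linear reference dynamics of [1] also converge to a point, and the first-order result has been summarized as convergence of the positions to a common value [2]. One might therefore expect that (1) can be improved to convergence, or at least boundedness, of the positions.

In this paper, we show that neither improvement is possible, and we identify the one that is. A locally absolutely continuous path $r:[0,\infty)\to\mathbb R^d$ has *finite energy* if $\dot r\in\mathcal L_2$. A solution *realizes* $r$ if $q_i-r\to0$ for all $i$. We start with two masses on a line for which an arbitrarily small delay realizes any finite-energy path (Theorem 1). We then prove, under standard regressor bounds, that every solution realizes some finite-energy path (Theorem 2). Finally, we extend the construction to all orders, scalar gains, masses, and dimensions. It uses either delay alone on a leaderless rooted graph (Theorem 3) or switching alone among at least $d+2$ systems (Theorem 4).

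The mechanism is a difference of scales. An oscillation of amplitude $\rho$ changes the parameter estimates at a rate of order $\rho^2$, but the network can turn it into a common motion with speed of order $\rho$. Any distance can thus be covered while the controllers learn arbitrarily little. This suggests changing the adaptation law, which we examine in Theorem 5.

The closest earlier phenomena known to us are parameter drift and bursting without persistent excitation [8], [9], where perturbations produce recurring large errors. Here there is no disturbance, the estimates converge, and (1) holds. Our constructions are worst-case results. They concern point masses started near rest, and the delay or switching signal depends on the initial data and on the path.

## II. Preliminaries

### A. Graph Theory

System $i$ *listens to* system $j\ne i$ at time $t$ if the weight $w_{ij}(t)\ge0$ is positive. It then receives the signal of $j$ with delay $T_{ij}(t)$. A vertex is a *root* if every other vertex has a path of listening edges to it. The weights and delays are *admissible* if:

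- the delays are measurable, with values in some interval $[0,\bar T]$;
- the weight matrix takes finitely many values;
- time is divided into intervals of bounded length, each consisting of pieces of length at least $T_D>0$ on which the graph is constant, and the union graph of each interval has a root.

These conditions cover the network hypotheses of [1, Theorems 2 and 3]. The letter $C$ denotes constants that may change from line to line. The next lemma is a quantitative form of a standard result (see, e.g., [10]).

*Lemma 1:* Consider the scalar network $\dot\zeta_i=\sum_jw_{ij}(t)[\zeta_j(t-T_{ij})-\zeta_i]+u_i$ with admissible weights and delays. Let $\Omega(t)$ be the diameter of the set of all its values on $[t-\bar T,t]$. There are $L\ge\bar T$ and $\lambda<1$ such that
$$\Omega(t+L)\le\lambda\Omega(t)+2U,\qquad U=\int_t^{t+L}\max_i|u_i|.$$
Moreover, the values on $[t-\bar T,t+L]$ have diameter at most $\Omega(t)+2U$.

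*Proof:* By comparison, the response to $u$ from zero history is bounded by $U$. We may thus take $u=0$ and initial range $[0,1]$, which is then invariant.

Within a bounded time, there are as many connectivity intervals as vertices that share a root and are separated by $\bar T$ from each other and from $t$. By symmetry, assume that this root has value at least $1/2$ at time $t$. Since $\dot\zeta_i\ge-C\zeta_i$, a positive lower bound loses only a constant factor over a bounded time. Each selected interval passes such a bound to one more vertex, through an edge active for time at least $T_D$. Hence all values on the final window exceed a fixed positive number. ■

### B. Equations of Motion and Adaptive Controllers

Consider $n$ systems
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^d.$$
As usual, $M_i$ is symmetric and uniformly positive definite, $\dot M_i=C_i+C_i^T$, and $M_i\dot z+C_iz+g_i=Y_i(q_i,\dot q_i,z,\dot z)\vartheta_i$ with $\vartheta_i$ unknown. We assume that $Y_i$ and its first derivatives are bounded, uniformly in $q_i$, when its other arguments are bounded. This holds for revolute manipulators and for point masses.

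Let $p=d/dt$. Fix $\ell\ge1$, positive numbers $\kappa_1,\dots,\kappa_\ell$, and $\nu\in\{0,1/\kappa_1\}$. For $0\le h\le\ell$, define
$$P_h(p)=\prod_{k=1}^h\Big(1+\frac p{\kappa_k}\Big),\qquad \zeta_{i,h}=q_i+\frac{P_h(p)-1}{p}\,z_i .$$
Put $\eta_i=\zeta_{i,\ell}$, $s_i=\dot q_i-z_i$, $y_i=q_i+\nu\dot q_i$, and $a=\sum_k1/\kappa_k$. The reference velocity $z_i$ is generated by
$$\dot\eta_i=-\sum_jw_{ij}(t)\,[\eta_i+as_i-y_j(t-T_{ij})], \tag{2}$$
and is tracked by the Slotine–Li law [11]
$$\tau_i=-K_is_i+Y_i\hat\vartheta_i,\qquad \dot{\hat\vartheta}_i=-\Gamma_iY_i^Ts_i. \tag{3}$$
Here $Y_i=Y_i(q_i,\dot q_i,z_i,\dot z_i)$, and $K_i,\Gamma_i$ are symmetric positive definite.

Multiplying (2) by $\kappa_1\cdots\kappa_\ell$ gives the two controllers of [1, Theorem 3], with and without relative velocity, for roots common to all systems. The case $\ell=1$, $\nu=1/\kappa_1$ is the controller of [1, Sec. III-A]. Initial histories are continuous and bounded.

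### C. Point Masses

For point masses $m_i$ we take $K_i$ and $\Gamma_i$ scalar, and (3) gives
$$m_i\dot s_i=-K_is_i+(\hat m_i-m_i)\dot z_i,\qquad \dot{\hat m}_i=-\Gamma_i\dot z_i^Ts_i. \tag{4}$$
The *state* $X$ collects all $q_i,\dot q_i,z_i,\dots,z_i^{(\ell-1)}$. Let $\iota c$ be the state in which all positions equal $c$ and the other entries vanish. For any given function $\hat m(t)$, the equations for $X$ are linear, act identically on the $d$ coordinates, and have every $\iota c$ as an equilibrium. With $\chi_i=(\dot q_i,z_i,\dots,z_i^{(\ell)})$, we have
$$|\dot{\hat m}_i|\le C|\chi_i|^2. \tag{5}$$

Suppose that $\hat m_1$ is frozen and that system 1 has constant total weight $\bar w>0$. Let $v$ be the weighted mean of the signals it receives. Put $R=(1+p/\bar w)P_\ell$ and $\bar a=R'(0)=a+1/\bar w$. Then (2) and (4) become
$$(1+\bar ap)q_1+\frac{R-1-\bar ap}{p}z_1=v,\qquad (m_1p+K_1)pq_1=(\hat m_1p+K_1)z_1.$$
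The characteristic polynomial and the transfer function from $v$ to $y_1$ are therefore
$$\begin{aligned}
D&=(\hat m_1p+K_1)R-(\hat m_1-m_1)\,p\,(R-1-\bar ap),\\
G_1&=(1+\nu p)(\hat m_1p+K_1)/D.
\end{aligned} \tag{6}$$

## III. A Motivating Example: Two Masses With an Arbitrarily Small Delay

### A. From Small Steps to Finite-Energy Paths

We call a network of point masses *steerable* near $\hat m^*$ if there are constants $t_s,C>0$, a neighborhood $\mathcal M$ of $\hat m^*$, and sets $\mathcal H(c,\rho)$ of states with histories ($c\in\mathbb R^d$, $0<\rho\le1$) with the following property. Suppose that the state is in $\mathcal H(c,\rho)$ and that
$$|c'-c|\le\rho,\qquad \rho/2\le\rho'\le\min\{2\rho,1\}. \tag{7}$$
Then the weights and delays can be chosen over a *stage* of length $t_s$ so that, as long as $\hat m\in\mathcal M$,
$$|q_i-c|+|\chi_i|\le C\rho\quad\text{for all }i,$$
and the stage ends in $\mathcal H(c',\rho')$. The choices may depend on the state. Since the system is deterministic, they define ordinary functions of time.

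*Lemma 2:* Suppose that the network is steerable near $\hat m^*$. There is $\rho_*>0$ such that every finite-energy path can be realized from every state in $\mathcal H(0,\rho_0)$, provided that $\rho_0\le\rho_*$ and $|\hat m(0)-\hat m^*|\le\rho_*$.

*Proof:* The numbers $b_k=\int_{kt_s}^{(k+1)t_s}|\dot r|$ are square summable. Choose $J$ so large that $\beta_k=2\sup_{j\ge J}2^{-|k-j|}b_j$ satisfies $\sum_k\beta_k^2\le\rho_0^2$, and set
$$\rho_k=\max\{\rho_0/(k+1),\ \beta_k\}.$$
Consecutive terms have ratio in $[1/2,2]$. Moreover, $\sum\rho_k^2\le3\rho_0^2$, $\sum\rho_k=\infty$, and $\rho_k\ge2b_k$ for $k\ge J$.

Let $c_0=0$, and let $c_{k+1}$ be the point nearest to $r((k+1)t_s)$ in the closed ball of radius $\rho_k$ about $c_k$. The distances $e_k=|c_k-r(kt_s)|$ satisfy $e_{k+1}\le\max\{0,e_k-\rho_k/2\}$ for $k\ge J$. Hence they eventually vanish.

Steer from $(c_k,\rho_k)$ to $(c_{k+1},\rho_{k+1})$ in stage $k$. By (5), the total variation of $\hat m$ before its first exit from $\mathcal M$ is at most $C\rho_0^2$. For small $\rho_*$ there is thus no exit. In all late stages, $|q_i-r|\le C\rho_k+b_k\to0$. ■

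### B. The Example

Let $n=2$, $d=\ell=1$, $m_1=m_2=3/2$, and $\hat m_1(0)=\hat m_2(0)=0$. Set $\kappa_1,\nu,K_i,\Gamma_i,w_{12},w_{21}$ all equal to one. Only one link is delayed: $T_{21}=0$ and $T_{12}=T$.

*Theorem 1:* For every $\bar T>0$ and integer $k\ge0$, there is a nonempty open set of initial states, as close to rest as desired, with the following property. From each of them, every finite-energy path in $\mathbb R$ is realized by some smooth delay $T\ge0$ with $|T^{(j)}|\le\bar T$ for $0\le j\le k$.

*Proof:* Regard $u=y_2(t-T)-y_2(t)$ as an input added to the signal received by system 1. For $\hat m=0$, (6) gives $G_1=(1+p)/(\frac32p^3+p^2+2p+1)$ for both systems. The transfer function from $u$ to $y_2$ is
$$\frac{G_1^2}{1-G_1^2}=\frac{(1+p)^2}{p\,(p^2+2)(\frac32p+1)(\frac32p^2+p+1)}.$$
Its six poles are the eigenvalues of the frozen network. Put $\omega=\sqrt2$. Choose modal coordinates $\bar q\in\mathbb R$, $Z\in\mathbb C$, and $X_s\in\mathbb R^3$ such that $y_2-\bar q-\operatorname{Re}Z$ is linear in $X_s$. The residues at $0$ and $\mathrm i\omega$ give
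$$\dot{\bar q}=u/2,\qquad \dot Z=\mathrm i\omega Z+bu,\qquad \dot X_s=A_sX_s+B_su, \tag{8}$$
where $A_s$ is Hurwitz and
$$b=-\frac{1+\mathrm i\omega}{2\mathrm i\omega(1+\frac32\mathrm i\omega)},\qquad \operatorname{Re}b=\frac1{22}.$$
For small $\epsilon>0$, let $\mathcal M=\{|\hat m|<\epsilon^2\}$. Rest states are equilibria for every $\hat m$, so the actual equations differ from (8) by $O(\epsilon^2(|Z|+|X_s|+|u|))$.

Define
$$f(\varphi)=\omega\sin\varphi\,\Big(\tfrac12,\ \operatorname{Re}(be^{-\mathrm i\varphi})\Big).$$
Since $\operatorname{Re}b>0$, for small $\varphi_0>0$ the values of $f$ at $\pm\varphi_0$ and $\pi\pm\varphi_0$ lie in the four open quadrants. Fix a smooth bump $\psi\ge0$ of unit integral, supported in $(-1/2,1/2)$. Take it so narrow that $\int\psi(t)f(\varphi+\omega t)\,dt$ lies in the same quadrant as $f(\varphi)$ at these four phases.

Divide time into rounds of a fixed length $L>2+2\pi/\omega$ with $\|e^{A_sL}\|\le1/4$. Suppose that a round starts at time $0$ with
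$$|Z(0)|=\varrho\le 6,\qquad |X_s(0)|\le C_1\epsilon\varrho,$$
where $C_1\epsilon\le1$. For one of the four phases $\varphi$, choose $t_0\in[1,L-1]$ with $\arg Z(0)+\omega t_0=\varphi$ modulo $2\pi$. Put $T(t)=\epsilon\psi(t-t_0)$.

Gronwall's inequality gives $X-\iota\bar q(0)=O(\varrho)$ and $u=O(\epsilon\varrho)$ during the round. Thus $|Z(L)|\ge\varrho/2$ and $|X_s(L)|\le(C_1/4+C_2)\epsilon\varrho$, with $C_2$ independent of $C_1$. Taking $C_1=4C_2$ reproduces the bound $|X_s|\le C_1\epsilon|Z|$ at the end of the round.

The input $u$ does not enter system 2 directly. Hence $\dot y_2=-\omega\operatorname{Im}Z+O(\epsilon\varrho)$ and $\ddot y_2=O(\varrho)$, so that
$$u=\omega T\operatorname{Im}Z+O(\epsilon^2\varrho).$$
Integrating (8) yields
$$\Big(\frac{\bar q(L)-\bar q(0)}{\varrho},\ \ln\frac{|Z(L)|}{\varrho}\Big)=\epsilon\int\psi(t)f(\varphi+\omega t)\,dt+O(\epsilon^2).$$
For small $\epsilon$, both increments have magnitude between two fixed positive multiples of $\epsilon$, and their signs can be chosen independently.

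Define $\mathcal H(c,\rho)$ by $|\bar q-c|\le\rho$, $|\ln(|Z|/\rho)|\le1$, and $|X_s|\le C_1\epsilon|Z|$. Given (7), choose in each round the signs that move $\bar q$ toward $c'$ and $|Z|$ toward $\rho'$. The amplitude $|Z|$ stays comparable to $\rho$. After $O(1/\epsilon)$ rounds, $|\bar q-c'|/\rho'$ and $|\ln(|Z|/\rho')|$ are $O(\epsilon)$ and remain so.

The network is therefore steerable, and Lemma 2 applies. The set $\mathcal H(0,\rho_0)$ has nonempty interior, and $|T^{(j)}|\le\epsilon\|\psi^{(j)}\|_\infty\le\bar T$ for small $\epsilon$. ■

*Remark 1:* The path $r(t)=\sqrt{t+2}/\ln(t+2)$ has finite energy. The two masses can thus escape to infinity while (1) holds, and no bound on the size of the delay and finitely many of its derivatives excludes this. The example uses estimates at which the frozen network is marginally stable. Sec. V dispenses with that choice.

## IV. Finite-Energy Drift

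### A. An Upper Bound for Lagrangian Systems

*Theorem 2:* Under the assumptions of Sec. II-B, with admissible weights and delays, every solution with the controller (2), (3) satisfies (1) and $\dot q_i,\ q_i-q_j\in\mathcal L_2$. In particular, it realizes the finite-energy path $q_1$, and $|q_i(t)|=o(\sqrt t)$.

*Proof:* Put $\Delta\vartheta_i=\hat\vartheta_i-\vartheta_i$. The function $\frac12s_i^TM_is_i+\frac12\Delta\vartheta_i^T\Gamma_i^{-1}\Delta\vartheta_i$ has derivative $-s_i^TK_is_i$. Hence $s_i\in\mathcal L_2\cap\mathcal L_\infty$ and $\hat\vartheta_i\in\mathcal L_\infty$. The definitions give
$$\dot\zeta_{i,h-1}=\kappa_h(\zeta_{i,h}-\zeta_{i,h-1})+s_i,\qquad 1\le h\le\ell. \tag{9}$$
Also, $y_i=\zeta_{i,0}$ if $\nu=0$, and $y_i=\zeta_{i,1}+\nu s_i$ otherwise. Thus (2) and (9) form an admissible network with $n(\ell+1)$ vertices, driven by current and delayed values of $s$. In particular, solutions exist for all $t\ge0$.

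Take $L$ from Lemma 1, and let $I_k=[kL,(k+1)L]$ and $S_k=\max_{I_k}|s|$. Let $\Omega_k$ be the sum of $\Omega(kL)$ over the $d$ coordinates. For $k\ge1$, put $N_k=\Omega_k+S_k+S_{k-1}$. Lemma 1 gives
$$\Omega_{k+1}\le\lambda\Omega_k+C(S_k+S_{k-1}), \tag{10}$$
so $N_k$ is bounded. Since $z_i=\kappa_1(\zeta_{i,1}-\zeta_{i,0})$, it also gives
$$|q_i-q_j|+|\dot q_i|+|z_i|+|\dot z_i|\le CN_k\quad\text{on }I_k. \tag{11}$$

We next bound $\dot s_i$. Let $\tilde g_i(t)=Y_i(q_i,0,0,0)\Delta\vartheta_i$. We have
$$\frac d{dt}(M_is_i)=C_i^Ts_i-K_is_i+Y_i\Delta\vartheta_i.$$
Together with (3) and (11), this implies $|\frac d{dt}(M_is_i)-\tilde g_i|+|\dot{\tilde g}_i|\le CN_k$ on $I_k$. Integration bounds the mean of $\tilde g_i$ over $I_k$ by $CN_k$. Therefore $|\tilde g_i|\le CN_k$, and then $|\dot s_i|\le CN_k$, on $I_k$.

Averaging $|s|$ over a subinterval of length $\epsilon$ that contains its maximum point yields
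$$S_k\le C\epsilon N_k+\epsilon^{-1/2}\|s\|_{\mathcal L_2(I_k)}. \tag{12}$$
Take Euclidean norms of these sequences over $1\le k\le k_1$. By (10), $\|N\|\le C(1+\|S\|)$, uniformly in $k_1$. For small $\epsilon$, (12) then bounds $\|S\|$ uniformly in $k_1$. Thus $\sum N_k^2<\infty$, and (11) proves convergence and square integrability. The Cauchy–Schwarz inequality on tails of $\dot q_i$ gives $|q_i|=o(\sqrt t)$. ■

*Remark 2:* The cascade argument is that of [1], [3]. The additional estimate (12) is needed because a time-varying delay need not map $\mathcal L_2$ into itself.

### B. A General Framework for Producing Drift

In dimension $d$ we replace the oscillation of Sec. III by a small *simplex*, that is, a list $S=(x_0,\dots,x_d)$ of affinely independent points. Put $N=d+1$ and read vertex indices modulo $N$. The distance between two lists is the largest distance between corresponding vertices. For $\theta>-1$, the *move* $E_j(\theta)$ replaces $x_j$ by $x_j+\theta(x_j-x_{j-1})$.

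*Lemma 3:* Let $0<\theta_0\le1/2$. Suppose that, for every $\epsilon>0$ and finite $\Theta\subset[-\theta_0,\theta_0]$, one can specify a round length, a constant $C$, a neighborhood $\mathcal M$ of $\hat m^*$, and what it means for a state to *hold* a simplex, so that:

(H) From a state holding $S$, for every $j$ and $\theta\in\Theta$, one round can be performed with the following outcome, as long as $\hat m\in\mathcal M$. Throughout the round, $|q_i-x_0|+|\chi_i|\le C\operatorname{diam}S$. The final state holds a list within $\epsilon\operatorname{diam}S$ of $E_j(\theta)S$.

Then, for every simplex $\Sigma$, some choice of $\epsilon$ and $\Theta$ makes the network steerable, and $\mathcal H(0,\rho)$ contains all states holding $\rho\Sigma$. Each stage can be required to contain a nontrivial move of every vertex.

*Proof:* Write simplices as $N\times d$ matrices. The connected group
$$\mathbb G=\{U:U\mathbf 1=\mathbf 1,\ \det U>0\}$$
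acts transitively on simplices of a given orientation, through $U=[\mathbf 1\ S'][\mathbf 1\ S]^{-1}$. Its Lie algebra is spanned by $L_{ij}=e_i(e_i-e_j)^T$, where the $e_i$ are the coordinate vectors. We have
$$E_j(e^t-1)=\exp(tL_{j,j-1}),\qquad [L_{ij},L_{jk}]=L_{ij}-L_{ik}$$
for distinct $i,j,k$. Hence the $L_{j,j-1}$ generate the Lie algebra. This computation is known from formation controllability [12].

If a set generates the Lie algebra of a connected Lie group, every group element is a finite product of elements of the corresponding one-parameter subgroups [13]. After subdividing the factors, any two equally oriented simplices are therefore joined by a finite word of moves with $|\theta|\le\theta_0$.

Choose $\delta_0>0$ such that all lists within $\delta_0$ of $\Sigma$ are simplices with its orientation. Let $\mathcal H(c,\rho)$ consist of the states holding a simplex within $\delta_0\rho$ of $c+\rho\Sigma$. Moves commute with translations and dilations, so normalize $c=0$ and $\rho=1$.

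The possible triples $(S,c',\rho')$ then lie in a compact set. For each triple, some word sends $S$ to $c'+\rho'\Sigma$. The same word has error less than $\delta_0\rho'/2$ on neighboring triples, so finitely many words suffice. Append $E_j(\theta_0)$ and its inverse for each $j$, and pad with $E_0(0)$ to make all words equally long. Let $\Theta$ be the set of parameters used.

The intermediate simplices lie in a compact set of simplices. For small $\epsilon$, the accumulated errors in (H) therefore preserve affine independence and add less than $\delta_0\rho'/2$. One word constitutes a stage. ■

### C. Overshoot Caused by a Wrong Estimate

Moves with $\theta>0$ leave the convex hull, which the nominal reference dynamics cannot do. One wrong estimate makes them possible.

*Lemma 4:* Let $G_0$ be a proper stable real rational function with $G_0(0)=1$. Choose $0<\mu<\min\{\bar w,\kappa_1,\dots,\kappa_\ell\}$ such that all poles of $G_0$ have real part less than $-\mu$. There is $m_1^*>m_1$ such that, for $\hat m_1=m_1^*$, the polynomial $D$ is Hurwitz and the step response $\gamma$ of $G=G_0G_1$ exceeds one at some time. If $m_1\ge K_1/\mu$, every $m_1^*>m_1$ sufficiently close to $m_1$ has this property.

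*Proof:* The Laplace transform of a nonnegative function is singular at its real abscissa of convergence, when that abscissa is finite [14, Ch. II]. Suppose that $D$ is Hurwitz and $\gamma\le1$. Then $(1-G(p))/p$, the transform of $1-\gamma$, has no pole to the right of all its real poles. It is also nonnegative on the real axis there. We contradict one of these two properties.

First, let $\hat m_1>m_1$ and $p_0=-K_1/\hat m_1\ge-\mu$. On $[-\mu,0]$, the polynomial $R$ is positive and strictly convex. Hence $R-1-\bar ap>0$ on $[p_0,0)$, and (6) gives $D>0$ on $[p_0,0]$. If $D$ is Hurwitz, $G$ thus has no real pole in $[p_0,\infty)$. But $G(p_0)=0$, so $(1-G(p_0))/p_0<0$, a contradiction. This is the classical overshoot caused by a slow zero (see, e.g., [15]).

At $\hat m_1=m_1$, the polynomial $D=(m_1p+K_1)R$ is Hurwitz. Its leading coefficient does not depend on $\hat m_1$, so it stays Hurwitz nearby. This proves the last assertion. It also proves the first if $D$ is Hurwitz for all $\hat m_1>m_1$.

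Otherwise, let $m_c>m_1$ be the first value at which stability is lost. Since $D(0)=K_1$, a nonreal root approaches the imaginary axis as $\hat m_1\uparrow m_c$, while the real roots stay away from zero. A given nonreal number is a root for at most one $\hat m_1$, because $\partial D/\partial\hat m_1=p(1+\bar ap)$. Cancellation by a zero of $G_0$ therefore occurs for only finitely many $\hat m_1$. For the other values just below $m_c$, $G$ has a nonreal pole to the right of all its real poles, again a contradiction. ■

## V. Applications of the Framework

Throughout this section the systems are point masses. The masses, the dimension $d$, the order $\ell$, and the design constants are arbitrary. We write $\hat m^*=(m_1^*,m_2,\dots,m_n)$, so that only one estimate needs to be wrong.

### A. Fixed Topology With Time-Varying Delay

Suppose that the graph is fixed and that vertex 1 is a root with $\bar w=\sum_jw_{1j}>0$. We call such a graph *leaderless*. Let $T_{1j}=T$ for all $j$, and let all other delays vanish. Put $y=\bar w^{-1}\sum_jw_{1j}y_j$, so that system 1 receives $v(t)=y(t-T(t))$.

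With exact frozen estimates, systems $2,\dots,n$ form an exponentially stable system driven by $y_1$. Indeed, their $s_i$ decay by (4), and every vertex of their network (2), (9) has a path to the input. The transfer function $G_0$ from $y_1$ to $y$ is independent of the masses and satisfies $G_0(0)=1$. Take $m_1^*$ from Lemma 4.

*Theorem 3:* Fix an initial state and bounded Lipschitz histories on $(-\infty,0]$ such that the history of $y$ is not contained in an affine hyperplane. There are $\bar T,\rho_*>0$ with the following property. Suppose that these data are multiplied by $\rho_0\in(0,\rho_*]$ and that $|\hat m(0)-\hat m^*|\le\rho_*$. Then every finite-energy path in $\mathbb R^d$ is realized by some smooth delay with $0<T\le\bar T$, $\sup\dot T<1$, and each derivative bounded.

*Proof:* The network has the form
$$\dot X=A(\hat m)(X-\iota v),\qquad y=FX, \tag{13}$$
where $A^*=A(\hat m^*)$ is Hurwitz. The input enters only system 1, whereas $y$ involves only the other systems. Thus $FA(\hat m)\iota=0$, and
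$$|\dot y|\le C|X-\iota c|\quad\text{for every }c. \tag{14}$$
The step response $\gamma$ starts at zero and exceeds one. For some $\theta_0\in(0,1/2]$ and every $|\theta|\le\theta_0$, there is therefore $t_\theta>0$ with $\gamma(t_\theta)=1+\theta$. We verify (H).

A round consists of $2N$ slots $[kL,(k+1)L]$, with time measured from its start. Take $L>2\max_{\theta\in\Theta}t_\theta$. The state *holds* $S$ if there are marked times $-NL<a_0<\dots<a_{N-1}<0$ with $y(a_k)=x_k$, and
$$|X(0)-\iota x_0|\le B\operatorname{diam}S,\qquad |y-x_0|+|\dot y|\le B\operatorname{diam}S\ \text{ a.e. on }[-(N+1)L,0]. \tag{15}$$
The marks are either the initial ones or one of the finitely many patterns produced below. For large $B$ and $L$, the unscaled initial data hold some simplex $\Sigma$. We fix $B$ before $L$.

To perform $E_j(\theta)$, define further marks for $0\le k<2N$ by
$$a_{k+N}=\begin{cases}kL+t_\theta,&k=N+j,\\ kL+L/2,&\text{otherwise}.\end{cases}$$
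Write $x_k=y(a_k)$ for $0\le k<3N$, now without reducing indices.

We define the delay through $\phi(t)=t-T(t)$. For small $\delta>0$, put
$$\phi(t)=a_k+\frac\delta L\,[t-(k+1)L],\qquad kL+\delta\le t\le(k+1)L.$$
Use the same formula with $a_{-1}=-(N+\frac12)L$ just before the round. This agrees with the end of the preceding round. Join consecutive pieces smoothly with $\dot\phi>0$. System 1 thus dwells on each marked value and passes quickly over the history between marks.

We have $0<T\le(3N+1)L$. Only finitely many shapes of $\phi$ occur, which gives the stated derivative bounds.

By linearity and translation invariance, normalize $x_0=0$ and $\operatorname{diam}S=1$. For fixed $L$, Gronwall's inequality and (15) bound $X$, $v$, and $\dot y$ on the round, uniformly in $\delta$ and in $\hat m$ near $\hat m^*$. This gives the first requirement of (H). It also shows that the integral of $|v-x_k|$ over slot $k$ is $O(\delta)$. By variation of constants,
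$$X(kL+t)-\iota x_k=e^{A^*t}[X(kL)-\iota x_k]+o(1),\qquad 0\le t\le L. \tag{16}$$
Here and below, $o(1)$ can be made uniformly as small as desired by taking first $L$ large, and then $\delta$ and $\mathcal M$ small.

Induction on $k$ in (16) shows that $X=\iota x_k+o(1)$ on the second half of slot $k$. Hence $x_{k+N}=x_k+o(1)$ for $k\ne N+j$. For $k\ge1$, it also gives
$$\begin{aligned}
X(kL+t)&=\iota x_k+e^{A^*t}\iota(x_{k-1}-x_k)+o(1),\\
y(kL+t)&=x_{k-1}+\gamma(t)(x_k-x_{k-1})+o(1).
\end{aligned} \tag{17}$$
Taking $k=N+j$ and $t=t_\theta$, we obtain
$$S'=(x_{2N},\dots,x_{3N-1})=E_j(\theta)S+o(1).$$
In particular, $\operatorname{diam}S'\ge1/4$.

The last $N+1$ slots all have $k\ge1$. On them, (14) and (17) bound $X$ and $\dot y$ by a constant independent of $B$ and $L$. Thus (15) holds for $S'$ if $B$ was fixed large enough. This proves (H), and Lemmas 2 and 3 complete the proof. ■

*Remark 3:* The condition on the graph is necessary. If a root listens to nobody, its $\eta_i$ is constant. Since $\Omega_k\to0$ in the proof of Theorem 2, all positions then converge to this constant. The delay in Theorem 3 preserves the order of the transmitted data, but its bound $\bar T$ may be large.

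### B. Switching Topology Without Delay

Fix $w>0$, and take $m_1^*$ from Lemma 4 with $G_0=1$ and $\bar w=w$.

*Theorem 4:* Let $n\ge d+2$, and let all delays vanish. Fix an initial state for which $\eta_2,\dots,\eta_{d+2}$ are affinely independent. There is $\rho_*>0$ with the following property. Suppose that the state is multiplied by $\rho_0\in(0,\rho_*]$ and that $|\hat m(0)-\hat m^*|\le\rho_*$. Then every finite-energy path in $\mathbb R^d$ is realized by an admissible topology with weights in $\{0,w\}$. The dwell time and the length of the connectivity intervals do not depend on the path.

*Proof:* Call system $j+2$ *holder* $j$, for $0\le j\le d$. The state *holds* $S$ if $\eta_{j+2}=x_j$ for each $j$ and $|X-\iota x_0|\le B\operatorname{diam}S$. Fix $B$ large enough to cover the initial state. Systems with index above $d+2$ always listen to holder 0.

A round for $E_j(\theta)$ has length $2L$. System 1 listens to holder $j-1$ during the first half and to holder $j$ during the second. The holders listen to nobody, except that holder $j$ listens to system 1 during $[L+t_*,L+t_*+\delta]$.

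First freeze the estimates at $\hat m^*$. An isolated holder has constant $\eta_i$ and, by (4) and (9), approaches rest there exponentially. System 1 is stable by Lemma 4. Up to an error that is exponentially small in $L$, the holders are therefore at rest at their vertices at time $L$, and system 1 is at rest at $x_{j-1}$.

Starting from this exact configuration, we have
$$y_1(L+t)=x_{j-1}+\gamma(t)(x_j-x_{j-1}),\qquad 0\le t\le t_*.$$
By linearity and translation invariance, the short listening interval changes $\eta_{j+2}$ by $\theta(\delta)(x_j-x_{j-1})$ for a smooth scalar function $\theta(\delta)$. Equation (2) gives
$$\theta(0)=0,\qquad \theta'(0)=w[\gamma(t_*)-1].$$
Choose one $t_*>0$ with $\gamma(t_*)>1$ and another with $\gamma(t_*)<1$. These yield all $\theta$ in an interval $[-\theta_0,\theta_0]$ that is independent of $L$.

For large $L$, all systems end the round arbitrarily close to rest at vertices of $E_j(\theta)S$, relative to $\operatorname{diam}S$. This also restores the holding bound when $B$ is large. By continuous dependence, the same is true for any $\hat m(t)$ in a small neighborhood of $\hat m^*$. Thus (H) holds, and Lemmas 2 and 3 apply.

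Finitely many types of round occur, so the dwell time is positive. Every stage moves every vertex, so every holder listens to system 1 in every stage. Hence vertex 1 is a root of the union graph of each stage. ■

*Remark 4:* In the settings of Theorems 1, 3, and 4, Theorem 2 completes the characterization: *a path can be realized if and only if it differs from a finite-energy path by a function tending to zero.* This has three consequences.

1. The bound $o(\sqrt t)$ is optimal. Given $1\le\Psi(t)=o(\sqrt t)$, choose $t_{k+1}>2t_k>0$ with $\Psi(t_k)\le4^{-k}\sqrt{t_k}$. Move in a fixed direction with speed $2^{-k}/\sqrt{t_k}$ on $[t_k/2,t_k]$, and rest otherwise. This path has finite energy and gives $\limsup|q_i|/\Psi=\infty$.
2. The exponent two in $\dot q_i\in\mathcal L_2$ is optimal. By Hölder's inequality, the path of Remark 1 excludes $\dot q_i\in\mathcal L_\alpha$ for all $1\le\alpha<2$.
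3. Every unit-speed curve $c(\cdot)$ can be followed, by taking $r(t)=c(\ln(1+t))$. The network can circle forever, or have a trajectory dense in $\mathbb R^d$, while (1) holds.

By Lemma 4, an arbitrarily small overestimate suffices in Theorems 3 and 4 when $m_1\ge K_1/\mu$.

### C. Other Adaptation Laws

We now keep (2) and the torque in (3), and change only the adaptation law.

*Theorem 5:* For point masses, the following hold.

(a) Let $\dot{\hat m}_i=f_i(\hat m_i,\chi_i)$, where $f_i$ is $C^1$, $f_i(\hat m_i,0)=0$, and $f_i(\hat m_i,-\chi_i)=f_i(\hat m_i,\chi_i)$. In the settings of Theorems 3 and 4, with a possibly smaller $\rho_*$, some signal of the stated type gives (1) together with $|q_i|\to\infty$.

(b) Let $\dot{\hat m}_i=-\Gamma_i\dot z_i^T\sigma_i$, where $\sigma_i=s_i/|s_i|$ for $s_i\ne0$ and $|\sigma_i|\le1$ otherwise. For all admissible weights and delays, every solution has $\dot q_i\in\mathcal L_1$, and the positions converge to a common point.

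*Proof:* (a) Both verifications of (H) used only that $\hat m(t)\in\mathcal M$, so the network remains steerable. Evenness gives $\partial f_i/\partial\chi_i=0$ at $\chi_i=0$. A stage of size $\rho$ therefore changes $\hat m$ by at most some $e(\rho)$ with $e(\rho)/\rho\to0$. For small $\rho_0$, we have $e(\rho)\le\rho$ on $(0,\rho_0]$.

Among the levels $2^{-j}\rho_0$, select $\varrho_1>\varrho_2>\cdots$ with $e(\varrho_h)\le2^{-h}\rho_0\varrho_h$. Let $\rho_k$ descend through all the levels, staying $\lceil1/\varrho_h\rceil$ stages at $\varrho_h$ and one stage elsewhere. Then
$$\rho_k\to0,\qquad \sum\rho_k=\infty,\qquad \sum e(\rho_k)\le4\rho_0.$$
The estimates thus stay in $\mathcal M$. Advancing $c_k$ by $\rho_k$ in a fixed direction proves (a).

(b) Let $V_i=m_i|s_i|+(\hat m_i-m_i)^2/(2\Gamma_i)$. Where $s_i\ne0$, the first equation of (4) gives $\dot V_i=-K_i|s_i|$. Almost everywhere on $\{s_i=0\}$ we have $\dot s_i=0$ and hence $(\hat m_i-m_i)\dot z_i=0$, so the identity holds there too. Thus $s_i\in\mathcal L_1\cap\mathcal L_\infty$ and $\hat m_i$ is bounded.

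Estimates (10) and (11) remain valid, and $|\dot s_i|\le CN_k$ follows directly from (4). Replace the last term of (12) by $\epsilon^{-1}\|s\|_{\mathcal L_1(I_k)}$. The same argument gives $\sum N_k<\infty$, and (11) completes the proof. ■

*Remark 5:* Evenness in (a) says that the adaptation is unchanged when the coordinate axes are reversed. Laws with additional memory states are not covered. Using nonquadratic Lyapunov functions to improve integrability, as in (b), is an established idea in adaptive control [16]. The law in (b) guarantees only Lipschitz estimates, so it gives up the guarantee of smooth torques that motivates the high-order designs of [1].

## VI. Conclusion

We have determined which asymptotic motions the forwardstepping consensus controllers allow. Under standard regressor bounds, every solution approaches a finite-energy path. For point masses with a suitably wrong estimate, delay or switching can select any such path. The conclusion of [1] can therefore be strengthened to square integrability and $o(\sqrt t)$ growth, but not to convergence, boundedness, or any smaller growth bound. A sign-type adaptation law restores convergence for point masses. We have not settled whether it has an analogue for general Lagrangian systems, or whether drift can occur under periodic or random network signals.
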